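# Dimension-Free Model Order Reduction for Energy-Preserving Quadratic-Bilinear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when quadratic-bilinear (QB) control systems have accurate reduced models whose order is independent of the state dimension. We consider systems with a fixed number of inputs, zero initial state, a strictly dissipative but otherwise arbitrary linear part, and energy-preserving nonlinear terms of bounded norm. Errors are uniform over all times and all inputs of a given size, and optimality refers to the worst case over this class. First, we construct a controllability Gramian from the response to *complex* white noise. It encloses all states reachable with a prescribed input energy, however large, and its trace is bounded independently of the dimension. This yields reduced QB systems of order $r$ with error $O(r^{-1/2})$. The rate is optimal even among general nonlinear reduced models, and for linear reconstruction of the state the best constant is doubly exponential in the input energy. Second, for inputs of bounded amplitude, we prove that dimension-free reduction to every accuracy is possible if and only if a Reynolds number is at most one. Below one, the order is polynomial in the inverse accuracy. Above one, there are scalar-input, scalar-output systems for which removing a fixed fraction of the states causes a fixed error.

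## 1. Introduction

Control and optimization require a dynamical model to be evaluated for many inputs that are not known in advance. Model order reduction (MOR) is useful for these tasks only if one small surrogate serves all of those inputs. We consider this requirement for *quadratic-bilinear* (QB) systems

$$
\Sigma:\quad \dot x=Ax+H(x\otimes x)+\sum_{k=1}^mN_kxu_k+Bu,\qquad y=Cx,\qquad x(0)=0, \tag{1.1}
$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. We seek a system

$$
\widehat\Sigma:\quad \dot{\hat x}=\hat A\hat x+\hat H(\hat x\otimes \hat x)+\sum_{k=1}^m\hat N_k\hat xu_k+\hat Bu,\qquad \hat y=CV\hat x,\qquad \hat x(0)=0, \tag{1.2}
$$

of order at most $r$, together with a matrix $V$ such that $V\hat x(t)$ stays close to $x(t)$. A bound is called *dimension-free* if it involves neither $n$ nor $\|A\|$.

Several input-independent methods exist for (1.1), including moment matching [2, 12] and balanced truncation [3]. Benner, Goyal and Gugercin [4] defined an $\mathcal H_2$-norm from the Volterra kernels of (1.1) and approximately minimized a truncated version of it. Their aim was accuracy for all admissible $L^2$ inputs. They observed good accuracy for large inputs, but did not prove an output error bound.

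Recently, Redmann [16] bounded the output in terms of the associated Gramian, extending his result for bilinear systems [15]. The bound requires convergence of an input-dependent series over trees, and it does not say which order achieves a given accuracy. Approximation theory gives other partial answers. Systems with fading memory have finite-dimensional approximations [5], but this result gives no rate. Zuyev, Feng and Benner [18] estimate Kolmogorov widths of reachable sets and note that their estimates do not directly yield decay rates. Holomorphic maps preserve algebraic decay of widths up to a loss in the exponent [7]. This loss can be made arbitrarily small, but cannot be removed in general [14].

In this paper, we determine when dimension-free reduction is possible for systems satisfying

$$
v^TAv\le-\alpha\|v\|^2,\qquad \|H(v\otimes v)\|\le\gamma\|v\|^2,\qquad v^TH(v\otimes v)=0,\qquad N_k^T=-N_k,
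$$

with $\alpha>0$. These are the structural properties of Galerkin models of viscous flows. No smoothing property of $A$ is assumed. We scale so that $\alpha=\gamma=1$ and $\|B\|,\|C\|\le1$. Constants $c$ may depend on $m$ and on a bound for the scaled $N_k$. There are two main results.

1. **Inputs of finite energy.** For every $E$ and $r$, one system (1.2) has state and output error at most
$$\exp\big(c\,e^{3E^2}\big)\,r^{-1/2}$$
for all $t\ge0$ and all $\|u\|_{L^2}\le E$. The exponent $1/2$ is optimal already for the linear systems in the class. Thus the nonlinearity does not affect the worst-case rate, whatever the energy. For the state error, the double exponential in $E^2$ is necessary.

2. **Inputs of bounded amplitude.** Let $R=\gamma\|B\|\sup_t\|u(t)\|/\alpha^2$ in the original units. Dimension-free reduction to every accuracy $\varepsilon$ is possible throughout the class exactly when $R\le1$, and for $R<1$ the order is polynomial in $1/\varepsilon$. For $R>1$, the best dimension-free accuracy lies between $\sqrt{R-1}$ and $2\sqrt{R^2-1}$.

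The condition $R<1$ is the analogue of Serrin's energy stability criterion [17]. Our main tool is a localized version of the pointwise bound for holomorphic functions that are square integrable under a Gaussian measure [1]. Fock spaces of this kind were applied to Volterra series in [10]. The response of (1.1) need not be an entire function of the input, and the localization is what allows large inputs.

Section 2 collects stability estimates. In Section 3 we define the Gramian, construct the reduced system and derive the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes. The two longer proofs are in the appendices.

**Notation:**

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $H(v,w)=H(v\otimes w)$. As in [4], we take $H(v,w)=H(w,v)$ without loss of generality.
- $b_k$ is the $k$th column of $B$, $N(u)=\sum_ku_kN_k$, and $F(x,u)=H(x,x)+N(u)x+Bu$.
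- $\mathcal U_2(E)=\{u:\|u\|_{L^2(0,\infty)}\le E\}$ and $\mathcal U_\infty(R)=\{u:\|u(t)\|\le R\text{ for all }t\}$. The symbol $\mathcal U$ denotes either set, and $S$ denotes the corresponding radius $E$ or $R$.
- For $P\succeq0$, $\operatorname{Ell}(P)=\{P^{1/2}w:\|w\|\le1\}=\{x:(v^Tx)^2\le v^TPv\text{ for all }v\}$.
- $c$ is a positive constant, possibly different at each occurrence, that depends only on $m$ and the number $\nu$ in Definition 2.1.

## 2. Dissipative QB Systems and their Properties

**Definition 2.1.** Fix $m$ and $\nu\ge0$. The system (1.1) is *normalized* if $\|B\|\le1$, $\|C\|\le1$ and, for all real $v$,

$$
v^TAv\le-\|v\|^2,\qquad \|H(v,v)\|\le\|v\|^2,\qquad \sum_k\|N_kv\|^2\le\nu^2\|v\|^2 .
$$

It is *energy-preserving* if it is normalized, $v^TH(v,v)=0$ for all real $v$, and every $N_k$ is skew-symmetric.

The normalization is reached by using $\alpha t$, $\gamma x/\alpha$ and $\gamma\|B\|u/\alpha^2$ as new time, state and input. The input amplitude then equals the Reynolds number $R$. Since $\|C\|\le1$, bounds on $\|x-V\hat x\|$ also bound $\|y-\hat y\|$.

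Polarization, followed by splitting $v$ into real and imaginary parts, gives

$$
\|H(v,w)\|\le\|v\|\|w\|\ \text{ on }\mathbb R^n,\qquad \|H(v,w)\|\le\sqrt2\,\|v\|\|w\|\ \text{ on }\mathbb C^n. \tag{2.1}
$$

In the energy-preserving case, differentiating $v^TH(v,v)=0$ in the direction $x$ gives

$$
2v^TH(x,v)=-x^TH(v,v)\le\|x\|\|v\|^2. \tag{2.2}
$$

Along a trajectory, let $J(t)=2H(x(t),\cdot)+N(u(t))$ be the Jacobian of $F$, and set $a(t)=\max\{0,\max_{\|v\|=1}v^TJ(t)v\}$.

**Definition 2.2.** Let $M\ge1$, $0<g\le1$ and $L\ge0$. The set $\mathcal U$ is *$(M,g,L)$-regular* for a normalized system if every $u\in\mathcal U$ produces a global trajectory with

$$
\sup_t\|x(t)\|\le M,\qquad \int_0^\infty\psi(t)\,dt\le L,\qquad\text{where }\psi=(a-1+g)_+ .
$$

In particular, $\operatorname{Re}v^*(A+J(t))v\le(\psi(t)-g)\|v\|^2$ for all complex $v$.

**Lemma 2.3.**

(a) *For an energy-preserving system, $\mathcal U_2(E)$ is $(\max\{1,E\},\frac12,\frac12E^2)$-regular.*

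(b) *For an energy-preserving system with $v^TAv\le-\alpha\|v\|^2$, where $\alpha\ge1$ and $\alpha>R$, the set $\mathcal U_\infty(R)$ is $(1,1-R/\alpha,0)$-regular.*

(c) *Suppose that a normalized system has global trajectories with $\|x\|_{L^2}\le X$ for all $u\in\mathcal U_2(E)$. Then $\mathcal U_2(E)$ is $(\max\{1,e^LE\},\frac12,L)$-regular with $L=\frac12(2X+\nu E)^2$.*

*Proof.* In (a) and (b) we have $a\le\|x\|$ by (2.2), and $\frac d{dt}\|x\|\le-\alpha\|x\|+\|u\|$, with $\alpha=1$ in (a). This proves (b). In (a) it gives $\sup_t\|x\|\le E$ and $\|x\|_{L^2}\le E$, and we use $(a-\frac12)_+\le\frac12a^2$.

In (c), put $\bar a=2\|x\|+\nu\|u\|\ge a$. Then $\int\frac12\bar a^2\le L$ and $\frac d{dt}\|x\|\le\frac12(\bar a^2-1)\|x\|+\|u\|$. Gronwall's inequality gives $\|x\|\le e^LE$. ∎

The next lemma will handle $R\ge1$, where Lemma 2.3(b) need not apply.

**Lemma 2.4.** *Let $\Sigma$ be energy-preserving, $u\in\mathcal U_\infty(R)$ and $\eta>0$. Let $x_\eta$ be the trajectory obtained when $A$ is replaced by $A-\eta I$. Then*

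$$
\sup_t\|x(t)-x_\eta(t)\|^2\le\max\{2\eta,\,4(R^2-1)\}.
$$

*Proof.* Put $e=x-x_\eta$, $\mu=\frac12(x+x_\eta)$ and $\Delta=\|x\|^2-\|x_\eta\|^2$. Both trajectories have norm at most $R$, so $\|\mu\|^2\le R^2-\frac12|\Delta|-\frac14\|e\|^2$. Moreover,

$$
\dot e=Ae+2H(\mu,e)+N(u)e+\eta x_\eta,\qquad 2e^Tx_\eta=\Delta-\|e\|^2 .
$$

By (2.2) and $2(\|\mu\|-1)\le\|\mu\|^2-1$,

$$
\tfrac d{dt}\|e\|^2\le\big(R^2-1-\tfrac14\|e\|^2\big)\|e\|^2+|\Delta|\big(\eta-\tfrac12\|e\|^2\big).
$$

The right-hand side is nonpositive whenever $\|e\|^2$ exceeds the claimed bound, and $e(0)=0$. ∎

To reduce the linear part, we use Glover's theorem [11]. It states that a stable real linear system with Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$ has a stable real approximation of order at most $r$ with Hankel-norm error $\sigma_{r+1}$.

**Lemma 2.5.** *Let $v^TAv\le-\|v\|^2$, $G\in\mathbb R^{n\times n}$ and $r\ge1$. There is a triple $(\hat A,\hat G,V)$ of order at most $r$ such that, for all $t$ and all locally square integrable $w$,*

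$$
\Big\|\int_0^t\big(e^{\tau A}G-Ve^{\tau\hat A}\hat G\big)w(t-\tau)\,d\tau\Big\|\le\frac{\|G\|_F}{\sqrt r}\Big(\int_0^te^{-\tau}\|w(t-\tau)\|^2d\tau\Big)^{1/2}.
$$

*Proof.* Put $A_0=A+\frac12I$ and $C_0=(-A_0-A_0^T)^{1/2}$. The system $(A_0,G,C_0)$ has observability Gramian $I$, so its observability operator $\mathcal O$ is an isometry. Taking traces in $A_0P_0+P_0A_0^T+GG^T=0$ gives $\operatorname{tr}P_0\le\|G\|_F^2$. Hence $\sigma_{r+1}\le\|G\|_F/\sqrt r$.

Let $\mathcal R$ be the controllability operator. Let $\hat{\mathcal O}\hat{\mathcal R}$ be the Hankel operator of Glover's approximation $(\hat A_0,\hat G,\hat C_0)$, and put $V=\mathcal O^*\hat{\mathcal O}$. Then

$$
\|\mathcal R-V\hat{\mathcal R}\|=\|\mathcal O^*(\mathcal O\mathcal R-\hat{\mathcal O}\hat{\mathcal R})\|\le\sigma_{r+1}.
$$

Set $\hat A=\hat A_0-\frac12I$ and apply this estimate to $\tau\mapsto e^{-\tau/2}w(t-\tau)\mathbf 1_{\tau\le t}$. ∎

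## 3. A Gramian for Large Inputs and Dimension-Free Error Bounds

### 3.1. A controllability Gramian from complex white noise

Let $\mathcal U$ be $(M,g,L)$-regular, and set

$$
T_0=5/g,\qquad K=8Me^{2L},\qquad s^2=c_0\,g^3M^{-2}e^{-4L},
$$

where $c_0=c_0(m,\nu)>0$ is fixed in Appendix A. Let $\mathcal W_1,\dots,\mathcal W_m$ be complex Brownian motions whose real and imaginary parts are $2m$ independent standard Brownian motions. Consider the Itô equation in $\mathbb C^n$

$$
dY=\big(AY+H(Y,Y)\big)dt+s\sum_k(N_kY+b_k)\,d\mathcal W_k . \tag{3.1}
$$

Let $Y$ and $\tilde Y$ be its solutions started from zero at times $0$ and $T_0$, respectively. They may explode in finite time.

**Definition 3.1.** For $j\ge1$, let $Z_j=Y(jT_0)-\tilde Y(jT_0)$ if both solutions exist up to $jT_0$ and this difference has norm at most $K4^{-j}$. Otherwise let $Z_j=0$. Put $E_j^2=E^2$ for $\mathcal U_2(E)$ and $E_j^2=R^2jT_0$ for $\mathcal U_\infty(R)$. The *complex-noise Gramian* with $j_0$ terms is

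$$
P^{[j_0]}=\sum_{j=1}^{j_0}8^j\exp(E_j^2/s^2)\,\operatorname{Re}\mathbb E\big[Z_jZ_j^*\big].
$$

**Theorem 3.2.** *Let $\mathcal U$ be $(M,g,L)$-regular for a normalized system. For all $u\in\mathcal U$ and $t\ge0$,*

$$
\operatorname{dist}\big(x(t),\operatorname{Ell}(P^{[j_0]})\big)\le K4^{-j_0},\qquad \operatorname{tr}P^{[j_0]}\le K^2\sum_{j=1}^{j_0}2^{-j}\exp(E_j^2/s^2).
$$

*If the series converges, then $j_0=\infty$ is allowed. In particular, for $\mathcal U=\mathcal U_2(E)$ all reachable states lie in $\operatorname{Ell}(P^{[\infty]})$, and $\operatorname{tr}P^{[\infty]}\le K^2\exp(E^2/s^2)$.*

*Proof.* See Appendix A. ∎

**Remark 3.3.** The proof adds weak complex noise to a given input. On a rotation-invariant event of positive probability, the state is holomorphic in the noise amplitude. Its conditional mean is therefore *exactly* the noise-free state. A change of measure then removes the input.

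For $H=0$, the covariance $\mathbb E[YY^*]$ is the usual time-limited Gramian of the bilinear system with $N_k$ and $B$ scaled by $\sqrt2s$. So the construction starts from the same bilinear Gramian as the one in [3, 4]. It does not require the Volterra series about zero to converge at the given input.

### 3.2. Construction of the reduced-order system

An orthogonal projection of the state would leave a residual involving $\|A\|$. We therefore project only the nonlinear terms and reduce the linear part by Lemma 2.5.

**Algorithm 3.1.** *Input:* $\Sigma$, a matrix $P\succeq0$, a tolerance $\delta$ and an order $r$.

1. Form $P_F=P+H(P\otimes P)H^T+\sum_kN_kPN_k^T+BB^T$.
2. Let $\Pi$ be the spectral projector of $P_F$ for its eigenvalues greater than $\delta^2$. Put $G=P_F^{1/2}\Pi$.
3. Obtain $(\hat A,\hat G,V)$ from Lemma 2.5. Put $W^T=\hat GG^+$, where $G^+$ is the pseudoinverse.
4. Set $\hat H=W^TH(\Pi V\otimes\Pi V)$, $\hat N_k=W^TN_k\Pi V$ and $\hat B=W^TB$.

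The last three terms in step 1 are those of the quadratic Lyapunov equation in [3, 4]. Diagonalizing $P$ and using (2.1) gives

$$
\operatorname{tr}P_F\le(1+\nu^2)\operatorname{tr}P+(\operatorname{tr}P)^2+m. \tag{3.2}
$$

**Theorem 3.4.** *Let $\mathcal U$ be $(M,g,L)$-regular for a normalized system, and put $\Gamma=cM(1+S)e^L/g$ with $c$ sufficiently large. Suppose that every state reachable with inputs in $\mathcal U$ is within distance $\delta$ of $\operatorname{Ell}(P)$, and that*

$$
0<\delta\le\frac g{7\Gamma},\qquad r\ge\frac{4\Gamma^4\operatorname{tr}P_F}{\delta^2}.
$$

*Then, for every $u\in\mathcal U$, the system produced by Algorithm 3.1 has a global solution, and $\sup_t\|x(t)-V\hat x(t)\|\le3\Gamma\delta$.*

*Proof.* See Appendix B. ∎

### 3.3. Error bounds

**Theorem 3.5 (finite energy).** *Let $\Sigma$ be energy-preserving, $E>0$ and $r\ge1$. There is a QB system (1.2) of order at most $r$ with*

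$$
\sup_{u\in\mathcal U_2(E)}\ \sup_{t\ge0}\|x(t)-V\hat x(t)\|\le\frac{\exp(c\,e^{3E^2})}{\sqrt r}.
$$

*For a normalized system satisfying the hypothesis of Lemma 2.3(c), the same holds with a numerator depending only on $E$, $X$, $m$ and $\nu$.*

*Proof.* Take $P=P^{[\infty]}$. Let $\Theta$ be the right-hand side of (3.2), and put $\delta=2\Gamma^2\sqrt{\Theta/r}$. If $\delta\le g/(7\Gamma)$, Theorem 3.4 gives the error $3\Gamma\delta$. Otherwise the zero model has error at most $M\le7\Gamma M\delta/g$. In both cases the error is at most $14Mg^{-1}\Gamma^3\sqrt{\Theta/r}$.

By Lemma 2.3 and Theorem 3.2, the numerator is bounded in terms of the stated quantities. In the energy-preserving case, $M$, $K$ and $\Gamma$ are at most $ce^{2E^2}$, and $E^2/s^2=cE^2M^2e^{2E^2}\le ce^{3E^2}$. ∎

**Theorem 3.6 (bounded amplitude).** *Let $\Sigma$ be energy-preserving, $R>0$ and $0<\varepsilon\le1$. There is a QB system (1.2), of order bounded in terms of $\varepsilon$, $R$, $m$ and $\nu$ only, with*

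$$
\sup_{u\in\mathcal U_\infty(R)}\ \sup_{t\ge0}\|x(t)-V\hat x(t)\|\le\varepsilon+2\sqrt{(R^2-1)_+}\,.
$$

*For some $R_0=R_0(m,\nu)>0$, its order can be taken to be at most*

$$
\frac c{\varepsilon^2}\ \text{ if }R\le R_0,\qquad \Big(\frac2{\varepsilon(1-R)}\Big)^{c/(1-R)^4}\ \text{ if }R<1,\qquad \exp(c\,\varepsilon^{-9})\ \text{ if }R=1 .
$$

*Proof.* Suppose first that $\mathcal U_\infty(R)$ is $(1,g,0)$-regular. Take $\delta=\varepsilon g/(7\Gamma)$ and $j_0=\lceil\log_4(8/\delta)\rceil$. Here $E_j^2/s^2=cR^2j/g^4$. Theorems 3.2 and 3.4, together with (3.2), give error at most $\varepsilon$ with order at most

$$
\big(2/(\varepsilon g)\big)^{c(1+R^2)/g^4}. \tag{3.3}
$$

For $R<1$, Lemma 2.3(b) allows $g=1-R$. If $R\le\frac12$ is so small that $E_j^2/s^2\le j\log\frac32$, then $\operatorname{tr}P^{[j_0]}\le c$, and the order is at most $c/\varepsilon^2$.

For $R\ge1$, we reduce the system with $A-\eta I$ in place of $A$. It is regular with $g=1-R/(1+\eta)$ whenever $\eta>R-1$, and Lemma 2.4 bounds its distance from $\Sigma$. If $R=1$, take $\eta=\varepsilon^2/8$, so that $g\ge\varepsilon^2/9$, and use (3.3) with accuracy $\varepsilon/2$. If $R>1$, take $\eta=2(R^2-1)$. ∎

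## 4. Test Systems and Lower Bounds

In this section, a *general model of order $r$* is any system

$$
\dot{\hat x}=f(\hat x,u),\qquad\hat y=\phi(\hat x,u),\qquad\hat x(t)\in\mathbb R^r,
$$

with a fixed initial state, a locally Lipschitz $f$ and an arbitrary $\phi$. Its error on $\mathcal U$ is $\sup_{u\in\mathcal U}\sup_t|y-\hat y|$, taken to be infinite if a solution fails to exist. We use the Borsuk–Ulam theorem as in the theory of nonlinear widths [9].

All our examples come from one scalar-input, scalar-output family with $N_1=0$. It combines a many-mode version of Burgers' elementary turbulence model [6] with a tensor version of the dyadic cascade [8].

Fix integers $k\ge1$ and $p\ge0$, numbers $h\ge0$ and $0\le\beta<1$, and rationally independent $\vartheta_1,\dots,\vartheta_k>0$. For a large parameter $\omega$, put $\omega_j=\omega\vartheta_j$ and $\Omega_0=\operatorname{diag}(\omega_j)$. Define $\Omega_\ell$ by $e^{it\Omega_\ell}=(e^{it\Omega_0})^{\otimes2^\ell}$. The states are $\xi\in\mathbb R$ and $z_\ell\in(\mathbb C^k)^{\otimes2^\ell}$ for $0\le\ell\le p$, regarded as real vectors. With $z_{p+1}=0$ and $\mathbf 1=(1,\dots,1)^T$, let

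$$
\begin{aligned}
\dot\xi&=-\xi-h\|z_0\|^2+\beta u,\\
\dot z_0&=(h\xi-1+i\Omega_0)z_0-h(I\otimes z_0^*)z_1+\sqrt{(1-\beta^2)/k}\;\mathbf 1\,u,\\
\dot z_\ell&=(-1+i\Omega_\ell)z_\ell+h\,z_{\ell-1}\otimes z_{\ell-1}-h(I\otimes z_\ell^*)z_{\ell+1},\qquad1\le\ell\le p,\\
y&=k^{-1/2}\operatorname{Re}\mathbf 1^Tz_0 .
\end{aligned}\tag{4.1}
$$

The quadratic terms cancel in pairs in the energy balance. They form three groups: the $(\xi,z_0)$ coupling, the tensor squares and the contractions. Each group has norm at most $h\|x\|^2$. Thus (4.1) is energy-preserving if $h\le\frac13$, or if $p=0$ and $h\le1$.

For a unit vector $v\in\mathbb C^k$ and constants $\lambda>0$, $\bar u\ge0$ and $T>1$, define

$$
u_v(t)=\lambda\operatorname{Re}\sum_jv_je^{i\omega_jt}\ \text{ on }[0,1),\qquad u_v(t)=\bar u\ \text{ on }[1,T],\qquad u_v(t)=0\ \text{ for }t>T.
$$

On $[0,1)$ we have $|u_v|\le\lambda\sqrt k$, and $\int_0^1u_v^2\to\lambda^2/2$ uniformly in $v$ as $\omega\to\infty$. Put $\kappa=\frac\lambda2\sqrt{(1-\beta^2)/k}$, and consider the averaged system, with zero initial data and $\rho_{p+1}=0$:

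$$
\begin{aligned}
\dot q&=-q-h\rho_0^2+\beta\bar u\,\mathbf 1_{t\ge1},\qquad \dot\rho_0=(hq-1-h\rho_1)\rho_0+\kappa\,\mathbf 1_{t<1},\\
\dot\rho_\ell&=-(1+h\rho_{\ell+1})\rho_\ell+h\rho_{\ell-1}^2,\qquad1\le\ell\le p .
\end{aligned}\tag{4.2}
$$

All $\rho_\ell(t)$ are positive for $t>0$.

**Lemma 4.1.** *As $\omega\to\infty$, the response to $u_v$ satisfies*

$$
z_\ell(t)=\rho_\ell(t)\big(e^{it\Omega_0}v\big)^{\otimes2^\ell}+o(1),
$$

*uniformly in unit vectors $v$ and in $t\in[0,T]$.*

*Proof.* In the variables $(\xi,e^{-it\Omega_\ell}z_\ell)$, the parameter $\omega$ occurs only in the additive forcing $\big(\beta u_v,\sqrt{(1-\beta^2)/k}\,e^{-it\Omega_0}\mathbf 1u_v\big)$ of the first two equations. This forcing equals $(0,\kappa v)$ on $[0,1)$ and $(\beta\bar u,0)$ on $[1,T]$, up to finitely many exponentials with nonzero frequencies proportional to $\omega$. The primitives of those exponentials are $O(1/\omega)$.

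The energy inequality bounds all trajectories independently of $\omega$ and $v$. By Gronwall's inequality, they converge uniformly to the solution with the exponentials omitted. Substitution shows that this solution is $(q,\rho_\ell v^{\otimes2^\ell})$. ∎

**Lemma 4.2.** *Suppose that $\rho_0(t)>\rho_*>0$ for some $t\in(1,T)$. If $\omega$ is large enough, every general model of order $r<2k$ has error at least $\rho_*\sqrt{1-r/(2k)}$ on the inputs $u_v$.*

*Proof.* Choose a compact interval $I\subset(1,T)$ of positive length on which $\rho_0>\rho_*$. By Kronecker's theorem, the curve $(e^{i\omega_jt})_{j\le k}$, $t\in I$, becomes arbitrarily dense in the torus as $\omega\to\infty$. By Lemma 4.1 and $\|v\|_1\ge1$, for large $\omega$ every unit vector $v$ admits a $t\in I$ with

$$
y(t;u_v)-y(t;u_{-v})\ge2\rho_*\|v\|_1/\sqrt k. \tag{4.3}
$$

Take a real-linear map $\mathbb R^{r+1}\to\mathbb C^k$ such that any $r+1$ of its $2k$ real coordinate functionals are independent. The image of each $\theta$ in the unit sphere $\mathbb S^r$ has at least $k-\lfloor r/2\rfloor$ nonzero entries. By compactness, we can scale the map so that this many entries always have modulus at least one.

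Replace each entry $\zeta$ by $\zeta/\max\{1,|\zeta|\}$ to obtain $w(\theta)$, and put $v(\theta)=w(\theta)/\|w(\theta)\|$. This map is continuous and odd. Since $\|w\|^2\le\|w\|_1$, we have

$$
\|v(\theta)\|_1^2\ge\|w(\theta)\|_1\ge k-r/2 .
$$

The map $\theta\mapsto\hat x(1;u_{v(\theta)})$ from $\mathbb S^r$ to $\mathbb R^r$ is continuous. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\theta$. The two inputs agree for $t\ge1$, so the two reduced outputs agree on $I$. Now apply (4.3). ∎

### 4.1. A supercritical system

**Theorem 4.3.** *Let $R>1$, $0<\chi<1$, and let $n\ge3$ be odd. There is an energy-preserving system of order $n$, with one input and one output, for which every general model of order $r<n-1$ has error on $\mathcal U_\infty(R)$ at least*

$$
\chi\sqrt{(R-1)\Big(1-\frac r{n-1}\Big)}\,.
$$

*Proof.* Take $n=2k+1$, $p=0$, $h=1$, $\lambda=R/\sqrt k$ and $\bar u=R$. Choose $\beta<1$ with $\beta R-1>\chi^2(R-1)$.

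We claim that $\limsup_{t\to\infty}\rho_0^2\ge\beta R-1$ in (4.2). Otherwise the first equation gives $\liminf q>1$. Then $\rho_0>0$ grows exponentially, a contradiction. Hence Lemma 4.2 applies with $\rho_*=\chi\sqrt{R-1}$ and a suitable $T$. ∎

Theorems 3.6 and 4.3 together give the threshold.

**Corollary 4.4.** *Fix $m\ge1$ and $\nu\ge0$, and define*

$$
\varepsilon_\infty(R)=\lim_{r\to\infty}\ \sup_\Sigma\ \inf_{\widehat\Sigma}\ \sup_{u\in\mathcal U_\infty(R)}\ \sup_{t\ge0}\|y(t)-\hat y(t)\|,
$$

*where $\Sigma$ ranges over energy-preserving systems of all dimensions and $\widehat\Sigma$ over QB systems of order at most $r$. Then*

$$
\sqrt{(R-1)_+}\ \le\ \varepsilon_\infty(R)\ \le\ 2\sqrt{(R^2-1)_+}\,.
$$

*In particular, $\varepsilon_\infty(R)=0$ if and only if $R\le1$. The same bounds hold if $\widehat\Sigma$ ranges over general models.*

### 4.2. A bank of linear oscillators

**Theorem 4.5.** *For every $E>0$ and $r\ge1$, there is a normalized linear system for which every general model of order $r$ has error at least $E/(15\sqrt r)$ on $\mathcal U_2(E)$.*

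*Proof.* Take $k=r$, $p=0$, $h=\beta=\bar u=0$, $\lambda=E$ and $T=2$. For large $\omega$, all $u_v$ lie in $\mathcal U_2(E)$. On $[1,2]$ we have $\rho_0\ge\kappa(1-e^{-1})e^{-1}>E/(10\sqrt r)$. Apply Lemma 4.2. ∎

### 4.3. A cascade of tensor squares

Finally, we show that the double exponential in Theorem 3.5 is needed by every method that approximates the state in a linear subspace.

**Theorem 4.6.** *There are absolute constants $c_1,E_0>0$ with the following property. For every $E\ge E_0$, there are a single-input energy-preserving system and an integer $r$ such that every subspace $\mathcal V$ of dimension at most $r$ satisfies*

$$
\sup_{u\in\mathcal U_2(E)}\ \sup_t\operatorname{dist}(x(t),\mathcal V)\ge\frac{\exp(e^{c_1E^2})}{\sqrt r}.
$$

*Proof.* Take $h=\frac13$, $\beta=\frac12$, $\lambda=1$ and $\bar u=24$. The solution of (4.2) has norm at most $\kappa<1$ on $[0,1]$ and at most $12$ at all times.

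As long as $\rho_0\le1$, we have $\rho_1\le\frac13$ and $q\ge-\frac13$, and also $q\ge7$ for $t\ge2$. The coefficient $hq-1-h\rho_1$ is then at least $-2$, and at least $1$ for $t\ge2$. Hence $\rho_0$ reaches $1$ at a time

$$
t_0\le2+\log(e^4/\kappa)\le7+\tfrac12\log k .
$$

Put $T=t_0+1$, and let $\mu_\ell$ be the minimum of $\rho_\ell$ on $[T-2^{-\ell},T]$. The coefficient of $\rho_\ell$ in its own equation is always at least $-9$. Therefore

$$
\mu_0\ge e^{-9},\qquad\mu_\ell\ge\tfrac13e^{-9}2^{-\ell}\mu_{\ell-1}^2 .
$$

Taking logarithms, dividing by $2^\ell$ and summing gives $\rho_p(T)\ge e^{-21D}$, where $D=2^p$.

Choose $k=\lceil4e^{42}\rceil D$. For large $\omega$, we have $\|u_v\|_{L^2}^2\le1+576\,(7+\frac12\log k)$. Take the largest $p$ for which this is at most $E^2$. For large $E$, it follows that $D\ge e^{2c_1E^2}$ with an absolute $c_1>0$.

The symmetric subspace of $(\mathbb C^k)^{\otimes D}$ has dimension $d=\binom{k+D-1}D\ge(k/D)^D$. For a uniformly random unit vector $v$, Schur's lemma shows that $\mathbb E[v^{\otimes D}(v^{\otimes D})^*]$ is $1/d$ times the projector onto this subspace. A real subspace of dimension at most $r=\lfloor d/2\rfloor$ therefore captures, on average, at most half of the squared norm of $v^{\otimes D}$.

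Apply this to the projection of $\mathcal V$ onto the $z_p$ component. By Lemma 4.1, for large $\omega$ some state $x(T)$ has distance at least $\frac12e^{-21D}$ from $\mathcal V$. Finally, $\sqrt r\cdot\frac12e^{-21D}\ge2^{D-2}\ge\exp(e^{c_1E^2})$ for large $E$. ∎

## 5. Conclusions

For normalized energy-preserving QB systems with a fixed number of inputs, we have determined when input-independent reduction is possible uniformly in the dimension. For inputs of any finite energy it is always possible, at the same worst-case rate $r^{-1/2}$ as for linear systems. For persistent inputs it is possible to every accuracy exactly up to Reynolds number one. The upper bounds rest on a Gramian generated by complex white noise.

The results concern the worst case, and the constants are too large for choosing an order in practice. Our reduced systems are not shown to be energy-preserving themselves. The bounds also depend on the norm of $H$, so they are not uniform over discretizations for which that norm grows. The correct growth of the polynomial exponent as $R\uparrow1$, and the optimal order at $R=1$, remain open.

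## References

1. V. Bargmann, *On a Hilbert space of analytic functions and an associated integral transform, Part I*, Comm. Pure Appl. Math., 14 (1961).
2. P. Benner and T. Breiten, *Two-sided projection methods for nonlinear model order reduction*, SIAM J. Sci. Comput., 37 (2015).
3. P. Benner and P. Goyal, *Balanced truncation model order reduction for quadratic-bilinear control systems*, arXiv:1705.00160.
4. P. Benner, P. Goyal, and S. Gugercin, *$\mathcal H_2$-quasi-optimal model order reduction for quadratic-bilinear control systems*, arXiv:1610.03279.
5. S. Boyd and L. O. Chua, *Fading memory and the problem of approximating nonlinear operators with Volterra series*, IEEE Trans. Circuits Syst., 32 (1985).
6. J. M. Burgers, *Mathematical examples illustrating relations occurring in the theory of turbulent fluid motion*, Verh. Kon. Ned. Akad. Wet., 17 (1939).
7. A. Cohen and R. DeVore, *Kolmogorov widths under holomorphic mappings*, arXiv:1502.06795.
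8. V. N. Desnyansky and E. A. Novikov, *The evolution of turbulence spectra to the similarity regime*, Izv. Akad. Nauk SSSR Fiz. Atmos. Okeana, 10 (1974).
9. R. DeVore, R. Howard, and C. Micchelli, *Optimal nonlinear approximation*, Manuscripta Math., 63 (1989).
10. R. J. P. de Figueiredo and T. A. W. Dwyer, *A best approximation framework and implementation for simulation of large-scale nonlinear systems*, IEEE Trans. Circuits Syst., 27 (1980).
11. K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control, 39 (1984).
12. C. Gu, *QLMOR: A projection-based nonlinear model order reduction approach using quadratic-linear representation of nonlinear systems*, IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst., 30 (2011).
13. I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.
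14. Y. Li and G. Zhang, *Nearly optimal Kolmogorov widths under holomorphic mappings*, arXiv:2608.05581.
15. M. Redmann, *Bilinear systems – A new link to $\mathcal H_2$-norms, relations to stochastic systems and further properties*, arXiv:1910.14427.
16. M. Redmann, *Tree-based solution representations for quadratic bilinear systems and their consequences in model order reduction*, arXiv:2607.07841.
17. J. Serrin, *On the stability of viscous fluid motions*, Arch. Ration. Mech. Anal., 3 (1959).
18. A. Zuyev, L. Feng, and P. Benner, *Estimates of the Kolmogorov $n$-width for nonlinear transformations with application to distributed-parameter control systems*, arXiv:2403.06029.

## Appendix A. Proof of Theorem 3.2

The trace bound follows from $\|Z_j\|\le K4^{-j}$.

For the distance bound, fix $u\in\mathcal U$, $j\ge1$ and $T=jT_0$. Let $x$ and $\tilde x$ be the responses to $u$ started from zero at times $0$ and $T_0$, and put $d_j=x(T)-\tilde x(T)$. We shall prove

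$$
\|d_j\|\le K4^{-j},\qquad(v^Td_j)^2\le4^j\exp(E_j^2/s^2)\,\mathbb E|v^TZ_j|^2\quad\text{for all }v\in\mathbb R^n. \tag{A.1}
$$

The set $\mathcal U$ is invariant under shifts, so Definition 2.2 applies to both trajectories. Quantities with a tilde refer to $\tilde x$ and vanish before $T_0$.

**Expansion in the noise amplitude.** Put $X_0=x$. For $p\ge1$, define $X_p$ by $X_p(0)=0$ and

$$
dX_p=\Big((A+J)X_p+\sum_{l=1}^{p-1}H(X_l,X_{p-l})\Big)dt+s\sum_k(N_kX_{p-1}+\delta_{p1}b_k)\,d\mathcal W_k. \tag{A.2}
$$

Each equation is linear in $X_p$ and involves only earlier terms otherwise, so all have global solutions. Define $\tilde X_p$ in the same way from $\tilde x$, starting at $T_0$.

For a sequence $X=(X_p)_{p\ge0}$, let $|X|^2=\sum_p(1+p)^2\|X_p\|^2$. Extend $H$ to sequences by convolution, and let $\mathsf S$ be the right shift. The Cauchy–Schwarz inequality, Young's convolution inequality and (2.1) give

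$$
\sum_p\|X_p\|\le\tfrac\pi{\sqrt6}|X|,\qquad|H(X,X')|\le4|X||X'|,\qquad|\mathsf SX|\le2|X|. \tag{A.3}
$$

Identify a vector with the sequence supported at $p=0$. Put $U=X-x$, $\tilde U=\tilde X-\tilde x$ and $D=X-\tilde X$. Then

$$
\begin{aligned}
dU&=\big((A+J)U+H(U,U)\big)dt+s\sum_k\mathsf S(N_kU+N_kx+b_k)\,d\mathcal W_k,\\
dD&=\big((A+\tfrac12(J+\tilde J))D+H(U+\tilde U,D)\big)dt+s\sum_k\mathsf SN_kD\,d\mathcal W_k\qquad(t\ge T_0).
\end{aligned}
$$

For $t\ge T_0$, the sequence $\tilde U$ satisfies the analogue of the first equation.

**An event of probability at least $2^{-j}$.** Put $\rho=g/32$, and let

$$
\mathcal G=\Big\{\sup_{t\le T}\big(|U|^2+|\tilde U|^2\big)\le\rho^2,\quad|D(T)|^2\le2M^2e^{4L}16^{1-j}\Big\}.
$$

We claim that $\mathbb P(\mathcal G)\ge2^{-j}$. It suffices to prove this with all sequences truncated at an arbitrary index, since the corresponding events decrease to $\mathcal G$. The equations are triangular, so the truncated sequences satisfy them with truncated right-hand sides, and (A.3) still applies. Only finite-dimensional Itô calculus is needed.

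Let $w(t)=\exp\big(2\int_t^\infty(\psi+\tilde\psi)\big)\in[1,e^{4L}]$, and define

$$
\Phi=w\,\big(|U|^2+|\tilde U|^2\big),\qquad\Psi=w\,|D|^2 .
$$

While $\Phi\le\rho^2$, Itô's formula, Definition 2.2 and (A.3) bound the drifts of $\Phi$ and, for $t\ge T_0$, of $\Psi$ by

$$
(-2g+8\rho)\Phi+cs^2M^2e^{4L}\qquad\text{and}\qquad(-2g+16\rho+8s^2\nu^2)\Psi .
$$

We fix $c_0$ so small that these are at most

$$
-g\Phi+\frac{\rho^2}{256\,T_0}\qquad\text{and}\qquad-g\Psi .
$$

Divide $[0,T]$ into $j$ windows of length $T_0$. Consider a window $[t_1,t_2]$, condition on the past, and suppose that $\Phi(t_1)\le\rho^2/16$. Let $\tau$ be the first subsequent time at which $\Phi=\rho^2$. Apply optional stopping to $\Phi$, $e^{gt}\Phi$ and $e^{gt}\Psi$, and then Markov's inequality. Since $gT_0=5$, this gives

$$
\begin{aligned}
\mathbb P(\tau\le t_2)&\le\tfrac1{16}+\tfrac1{256},\\
\mathbb P\big(\tau>t_2,\ \Phi(t_2)>\rho^2/16\big)&\le e^{-5}+\tfrac1{16},\\
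\mathbb P\big(\tau>t_2,\ \Psi(t_2)>\Psi(t_1)/16\big)&\le16e^{-5}.
\end{aligned}
$$

The third event is omitted in the first window. The three bounds sum to less than $\frac12$, and $\Phi(0)=0$. Hence, with probability at least $2^{-j}$, none of these events occurs in any window. In that case $\Psi(T_0)\le e^{4L}(M^2+\rho^2)\le2M^2e^{4L}$, and both conditions defining $\mathcal G$ hold. This proves the claim.

On $\mathcal G$, (A.3) gives

$$
\sum_p\|D_p(T)\|\le K4^{-j}. \tag{A.4}
$$

Since $D_0(T)=d_j$ is deterministic, the first part of (A.1) follows.

**Summation of the series.** Let $Y^u$, $\tilde Y^u$ and $Z_j^u$ be defined as in Section 3.1, with $s\,d\mathcal W_k$ replaced by $u_k\,dt+s\,d\mathcal W_k$. Let $\tau_\infty$ be the infimum, over all truncation indices, of the first time at which the truncated value of $|U|^2+|\tilde U|^2$ equals $4\rho^2$. This is a stopping time for the usual augmented filtration, and $\tau_\infty\ge T$ on $\mathcal G$.

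Up to $\tau_\infty$, we have the deterministic tail bound $\sum_{p>p_0}\|X_p\|\le2\rho/\sqrt{p_0}$, and likewise for $\tilde X$. We can therefore sum the stopped equations (A.2), together with the equation for $x$, using dominated convergence and the Itô isometry. Pathwise uniqueness gives $\sum_pX_p=Y^u$ and $\sum_p\tilde X_p=\tilde Y^u$ up to $\tau_\infty\wedge T$. By (A.4), the cutoff in Definition 3.1 is inactive on $\mathcal G$. Thus

$$
Z_j^u=\sum_pD_p(T)\qquad\text{on }\mathcal G .
$$

**Mean value identity and change of measure.** Replacing $\mathcal W$ by $e^{i\varphi}\mathcal W$ preserves its law. By (A.2), it multiplies $X_p$ and $\tilde X_p$ by $e^{ip\varphi}$, so it leaves $\mathcal G$ unchanged. Hence $\mathbb E[\mathbf 1_{\mathcal G}D_p(T)]=0$ for all $p\ge1$. By (A.4) and dominated convergence,

$$
\mathbb P(\mathcal G)\,d_j=\mathbb E\big[\mathbf 1_{\mathcal G}Z_j^u\big].
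$$

By the Cameron–Martin–Girsanov theorem [13, Section 3.5], the law of $\mathcal W+s^{-1}\int_0^\cdot u$ on $[0,T]$ has density

$$
\Lambda=\exp\Big(\frac1s\int_0^Tu^Td(\operatorname{Re}\mathcal W)-\frac1{2s^2}\int_0^T\|u\|^2dt\Big)
$$

with respect to the law of $\mathcal W$. Moreover, $\mathbb E\Lambda^2=\exp\big(s^{-2}\int_0^T\|u\|^2\big)\le\exp(E_j^2/s^2)$. Consequently,

$$
2^{-j}|v^Td_j|\le\mathbb E|v^TZ_j^u|=\mathbb E\big[\Lambda\,|v^TZ_j|\big]\le\Big(\exp(E_j^2/s^2)\,\mathbb E|v^TZ_j|^2\Big)^{1/2}.
$$

This completes the proof of (A.1).

**Telescoping.** Let $x(t)$ be any reachable state. After delaying the input, we may assume that $t=j_1T_0$ for an integer $j_1$. Let $x^{[j]}$ be the state at time $t$ when the system is started from zero at time $t-jT_0$. Then

$$
x(t)=\sum_{j=1}^{j_1}\big(x^{[j]}-x^{[j-1]}\big).
$$

The $j$th summand is the vector $d_j$ for a shifted input in $\mathcal U$, so it satisfies (A.1). Put $d_j=0$ for $j>j_1$. The summands with $j>j_0$ have total norm at most $K4^{-j_0}$. For the others, the Cauchy–Schwarz inequality gives

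$$
\Big(\sum_{j\le j_0}v^Td_j\Big)^2\le\sum_{j\le j_0}2^j(v^Td_j)^2\le v^TP^{[j_0]}v .
$$

Their sum therefore belongs to $\operatorname{Ell}(P^{[j_0]})$. ∎

## Appendix B. Proof of Theorem 3.4

**Bounds along the original trajectory.** We have $GG^+=\Pi$ and $\|G^+\|\le1/\delta$. Every $f\in\operatorname{Ell}(P_F)$ satisfies $\|G^+f\|\le1$ and $\|(I-\Pi)f\|\le\delta$.

At a given time, choose $x^\flat=P^{1/2}w$ with $\|w\|\le1$ and $\|x-x^\flat\|\le\delta$. Both $x^\flat$ and $H(x^\flat,x^\flat)=H(P^{1/2}\otimes P^{1/2})(w\otimes w)$ lie in $\operatorname{Ell}(P_F)$. The vectors $N(u)x^\flat$ and $Bu$ lie in $\|u\|\operatorname{Ell}(P_F)$. On the ball of radius $2M$, the map $F(\cdot,u)$ has Lipschitz constant at most $cM(1+\|u\|)$. It follows that

$$
\|(I-\Pi)x\|\le2\delta,\qquad\|G^+F(x,u)\|+\delta^{-1}\|(I-\Pi)F(x,u)\|\le cM(1+\|u\|). \tag{B.1}
$$

**Splitting the error.** The reduced system reads $\dot{\hat x}=\hat A\hat x+\hat GG^+\hat f$, where $\hat f=F(\Pi V\hat x,u)$. Let $z$ solve $\dot z=Az+\Pi\hat f$ with $z(0)=0$, and put $e=z-x$. On an interval $[0,t]$ where $\hat x$ exists, define

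$$
\varepsilon_1=\sup_{[0,t]}\|V\hat x-z\|,\qquad\varepsilon_2=\sup_{[0,t]}\|e\|.
$$

Assume for now that $\varepsilon_1+\varepsilon_2\le g/2$. All arguments of $F$ below then have norm at most $2M$.

By (B.1), $\|\Pi V\hat x-x\|\le\varepsilon_1+\varepsilon_2+2\delta$, and hence

$$
\|G^+\hat f\|\le cM(1+\|u\|)\Big(1+\frac{\varepsilon_1+\varepsilon_2}\delta\Big).
$$

The assumption on $r$ gives $\|G\|_F/\sqrt r\le\delta/(2\Gamma^2)$. Lemma 2.5, applied to $G^+\hat f$, therefore yields

$$
\varepsilon_1\le\frac{\delta+\varepsilon_1+\varepsilon_2}{2\Gamma}. \tag{B.2}
$$

Next, write

$$
\dot e=Ae+\Pi\big[F(x+\Pi e,u)-F(x,u)\big]+\Pi\big[\hat f-F(x+\Pi e,u)\big]-(I-\Pi)F(x,u).
$$

The first bracket equals $J\Pi e+H(\Pi e,\Pi e)$, so it contributes at most $(a+\|e\|)\|e\|^2$ to $e^T\dot e$. In the second bracket, the arguments of $F$ differ by $\Pi(V\hat x-z)-(I-\Pi)x$, which has norm at most $\varepsilon_1+2\delta$. With (B.1), we obtain

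$$
\tfrac d{dt}\|e\|\le(\psi-g/2)\|e\|+cM(1+\|u\|)(\varepsilon_1+\delta).
$$

For both input sets, $\int_0^te^{-g(t-\tau)/2}(1+\|u(\tau)\|)\,d\tau\le2(1+S)/g$. Since $\int\psi\le L$, Gronwall's inequality and the choice of $\Gamma$ give

$$
\varepsilon_1+\varepsilon_2\le\Gamma(\varepsilon_1+\delta). \tag{B.3}
$$

**Continuation.** Substituting (B.2) into (B.3) gives

$$
\varepsilon_1+\varepsilon_2\le(2\Gamma+1)\delta\le3\Gamma\delta<g/2 .
$$

The left-hand side is continuous in $t$ and vanishes at $t=0$. Thus this estimate holds throughout the interval of existence of $\hat x$. In particular, $V\hat x$ stays bounded, so $\hat x$ solves a linear equation whose forcing is integrable on bounded intervals. It cannot blow up, and $\|x(t)-V\hat x(t)\|\le3\Gamma\delta$ for all $t\ge0$. ∎
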